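# An exponential width hierarchy for neural networks with two hidden layers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lower bounds are given for two-hidden-layer networks with $T_1$ outer nodes, each fed by $T_2$ inner nodes of its own, with no restriction on the weights. For ReLU activations with $W\ge 2d$, and for ramp sigmoids with $W\ge Cd^8$, we construct a function of $d$ variables that is computed with $W$ inner nodes and polynomially many outer nodes. Approximating it to constant $L_2$ accuracy with $2d\le T_2\le W$ requires $T_1\ge W^{-C}(W/T_2)^{(1-\delta)d}$, where $\delta>0$ is fixed in advance. Thus the loss of one per cent of the inner nodes can cost exponentially many outer nodes. The exponent $d$ is optimal. The same method shows that the error in approximating the indicator of a ball is at least of order $d/T_2$ for $T_2\ge d^{3/2}$, even with exponentially many nodes, and that this order is attained. A hierarchy at every depth is also obtained on the cube.

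## 1. Introduction

We study how the two widths of a two-hidden-layer neural network can be traded against each other. Errors are measured in the norm $\|\cdot\|_2$ of $L_2(P_X)$, where $P_X$ is the uniform probability measure on a bounded set $\mathcal S\subset\mathbb R^d$. The networks are

$$f_{T_1,T_2}(x)=\sum_{i=1}^{T_1}c_i\,\sigma\Big(\sum_{j=1}^{T_2}\omega_{ij}\,\sigma(a_{ij}\cdot x-b_{ij})-d_i\Big),\tag{1}$$

where $\sigma$ is the ReLU $z_+=\max(z,0)$ or the ramp sigmoid $\phi(z)=\min(z_+,1)$. All parameters are unrestricted, so ramps of every slope are included. An ordinary fully connected network with hidden widths $T_2$ and $T_1$ is the special case in which the inner nodes are shared. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

Cheang and Barron [5], for step activations, and Cheang [4], for ramps, approximated functions of variation $V_f$ with respect to ellipsoids with an error of order

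$$V_f/T_1^{1/2}+V_f\,d/T_2^{1/4}.\tag{2}$$

The second term comes from approximating a ball by one outer node, a problem taken further in [2]. It does not decrease with $T_1$. Yet the networks (1) are dense already for $T_2=1$, so outer nodes can always make up for missing inner nodes. The question is how many it takes.

Our main result answers this question. We find a network with $W$ inner nodes, and with polynomially bounded size and weights, such that every approximation (1) to it with error at most $1/4$ satisfies

$$T_1\ \ge\ W^{-C}\,(W/T_2)^{(1-\delta)d},\qquad 2d\le T_2\le W.\tag{3}$$

For $T_2=(1-\epsilon)W$ and $W$ polynomial in $d$, this is exponential in $d$. For ReLU networks with $W=3d$, removing just $\log^2d$ inner nodes makes the outer layer superpolynomial.

We also show that a term depending on $T_2$ alone is unavoidable in (2). For the indicator of the unit ball $B$, on a slightly larger ball $\mathcal S$,

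$$\|\mathbb 1_B-f_{T_1,T_2}\|_2\ \ge\ c\,\frac d{T_2}\,(T_1T_2)^{-4/d},\qquad T_2\ge d^{3/2}.\tag{4}$$

The last factor is bounded below for networks of size $e^{O(d)}$. The order $d/T_2$ is attained with exponentially many outer nodes, and a single outer node comes within a factor $d^{1/4}\sqrt{\log T_2}$ of it.

Earlier exponential lower bounds mostly compare different depths. Separations between one and two hidden layers are due to Eldan and Shamir [8] and Daniely [7], and for the ball to Safran and Shamir [13]. Zhu and Ren [20] treat unrestricted weights under product distributions, using a matrix test on which each ridge function has rank at most one. Safran [12] obtains an exponential hierarchy in the depth, on domains of exponentially large radius. In the other direction, Vardi, Yehudai and Shamir [17] show that lost width can be replaced by depth at polynomial cost. To our knowledge, (3) is the first exponential lower bound that results from an arbitrarily small relative loss of width at fixed depth.

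Counting linear regions is a familiar source of lower bounds [1,10,16]. Our target, a sawtooth applied to a sum of nodes in general position, is of the kind used by Arora et al. [1] for exact representation. Counting the regions of the whole network (1) can give only a polynomial bound on $T_1$, because region counts can multiply when functions are added.

The central step here is to make the counts add. Near a random point, an outer node is, with very high probability, a sum of functions of few linear forms. This plays the role of the switching lemma [9] of circuit complexity. Such functions project into small spaces of spherical harmonics, and dimension is subadditive whatever the weights. The use of spherical harmonics follows [7], and the use of rank is in the spirit of [20].

Sections 2 and 3 describe an outer node near a random point. Section 4 turns this description into an $L_2$ lower bound. Balls and ellipsoids are treated in Section 5, the main theorem is proved in Section 6, and deeper networks are considered in Section 7. The standard facts (A1)–(A5) that we use are stated in the Appendix.

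## 2. Local representation of an outer node

A *partition of type* $(m_1,\dots,m_L)$ is built from $\mathbb R^d$ in $L$ stages. At stage $l$, each existing cell is cut by at most $m_l$ hyperplanes, which may depend on the cell. The final cells are nonempty open convex polyhedra. By a *face* of a cell $P$ we mean a nonempty face of its closure $\bar P$, including $\bar P$ itself.

A *branch* of type $(m_1,\dots,m_L)$ is a function that equals $\psi_P(a_P\cdot x)$ on each cell $P$ of such a partition, where $a_P\in\mathbb R^d$ and $\psi_P:\mathbb R\to\mathbb R$ is Borel and locally bounded.

Let $p=1$ for the ReLU and $p=2$ for the ramp. Each summand of (1) is a branch of type $(pT_2)$, since its inner sum is affine between the hyperplanes where the inner nodes break. This remains true with an arbitrary locally bounded Borel outer activation, and with an affine term added to the inner sum. Our lower bounds therefore cover these variants.

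The first lemma is a localized form of the inclusion–exclusion formula of Naiman and Wynn [11].

**Lemma 2.1.** *Let $P=\bigcap_i\{\ell_i>0\}$ be a nonempty polyhedron defined by finitely many nonconstant affine functions. For each face $G$ there is a bounded function $\chi_{P,G}$, depending on at most $\operatorname{codim}G$ linear forms, such that for every closed ball $U$*

$$\mathbb 1_P(x)=\sum_{G:\ G\cap U\ne\emptyset}\chi_{P,G}(x)\tag{5}$$

*at all $x\in U$ where no $\ell_i$ vanishes.*

**Proof.** For a set $I$ of indices let $G_I=\bar P\cap\{\ell_i=0,\ i\in I\}$, and put

$$\chi_{P,G}=\sum_{I:\ G_I=G}(-1)^{|I|}\prod_{i\in I}\mathbb 1_{\{\ell_i<0\}}.$$

Only functions $\ell_i$ vanishing on $G$ occur here, and their linear parts span a space of dimension at most $\operatorname{codim}G$.

If $x\in P$, only $I=\emptyset$ contributes to (5). If $K=\bar P\cap U$ is empty, both sides vanish. In the remaining case let $I_x=\{i:\ell_i(x)<0\}$ and $K_i=K\cap\{\ell_i=0\}$. Let $\pi$ be the central projection from $x$ onto a hyperplane strictly separating $x$ from $K$. It maps compact convex subsets of $K$ to compact convex sets.

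A ray from $x$ that meets $K$ has a first point in $\bar P$. This point lies in $U$ by convexity, and hence in some $K_i$ with $i\in I_x$. Conversely, each point of such a $K_i$ is the first point of $\bar P$ on its ray. Thus $\pi$ is a bijection from $\bigcup_{i\in I_x}K_i$ onto $\pi(K)$. In particular, for $\emptyset\ne I\subset I_x$, the sets $\pi(K_i)$, $i\in I$, have a common point exactly when $G_I$ meets $U$. By (A1),

$$\sum_{I\subset I_x:\ G_I\cap U\neq\emptyset}(-1)^{|I|}=0,$$

which is (5). □

Consequently, on $U$ and off finitely many hyperplanes, a branch equals

$$\sum_{(P,G):\ G\cap U\ne\emptyset}\psi_P(a_P\cdot x)\,\chi_{P,G}(x).\tag{6}$$

The term indexed by $(P,G)$ depends on at most $\operatorname{codim}G+1$ linear forms, and these forms do not depend on $U$.

**Lemma 2.2.** *Let $E\subset\mathbb R^n$ be a subspace of dimension at most $k$. If $g\in L_2(S^{n-1})$ depends only on the projection of its argument onto $E$, then its spherical harmonic components of degree at most $J$ are polynomials of degree at most $J$ in that projection. They therefore lie in a space of dimension at most $\binom{J+k}{k}$ determined by $E$ and $J$.*

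**Proof.** The harmonic projections commute with orthogonal maps, so each component is invariant under the orthogonal group of $E^\perp$. An invariant polynomial is a polynomial in $u_E$ and $|u_{E^\perp}|^2$. On the sphere, $|u_{E^\perp}|^2=1-|u_E|^2$. □

## 3. Bounding the number of nearby faces

Write $\Phi_j(m)=\sum_{i\le j}\binom mi$. The next lemma makes no assumption on the angles or distances between the hyperplanes, which matters because the weights are unrestricted.

**Lemma 3.1.** *Fix a partition of type $(m_1,\dots,m_L)$. Let $z$ be uniform in a ball of radius $\rho$, let $r>0$, and let $\theta\ge0$ be nondecreasing on $\{0,\dots,d\}$. Then*

$$\mathbb E\sum_{(P,G):\ \operatorname{dist}(z,G)\le r\rho}\theta(\operatorname{codim}G)\ \le\ (1+r)^d\sum_{j=0}^d\binom dj r^j\,\theta(j)\prod_{l=1}^L\Phi_j(3m_l).$$

**Proof.** We may take the ball to be $B$. Let $\Lambda_j$ be a random $j$-dimensional flat, drawn from the motion-invariant measure on the flats that meet $(1+r)B$. If $\operatorname{dist}(z,G)\le r$, then $z\in(G\cap(1+r)B)+rB$. Hence (A2) gives

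$$\mathbb P\{\operatorname{dist}(z,G)\le r\}\le(1+r)^d\sum_{j=0}^d\binom dj r^j\,\mathbb P\{\Lambda_j\cap G\ne\emptyset\}.$$

Almost surely $\Lambda_j$ is transversal to every intersection of the hyperplanes involved. It then meets only faces of codimension at most $j$. It remains to show that it meets $G$ for at most $\prod_l\Phi_j(3m_l)$ pairs $(P,G)$.

Consider first one arrangement of $m$ hyperplanes $\{\ell_i=0\}$. Suppose that $\Lambda_j$ meets a face $G$ of a region $P$. By transversality it contains a relative interior point of $G$, and points of $P$ arbitrarily close to that point. So, for a small $\epsilon>0$ common to all pairs, we can choose a point of $P\cap\Lambda_j$ at which $|\ell_i|<\epsilon$ if $\ell_i$ vanishes on $G$, and $|\ell_i|>\epsilon$ otherwise. Different pairs give points in different regions of the arrangement $\{\ell_i=0,\pm\epsilon\}$ inside $\Lambda_j$. By (A3) there are at most $\Phi_j(3m)$ pairs.

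In general $P=P_1\cap\dots\cap P_L$, where $P_l$ is a region of an arrangement determined by $P_1,\dots,P_{l-1}$. Every face of $P$ has the form $G_1\cap\dots\cap G_L$ with $G_l$ a face of $P_l$. If it meets $\Lambda_j$, so does each $G_l$. Choosing the pairs $(P_l,G_l)$ successively gives the product bound. □

## 4. An $L_2$ lower bound

Let $\tau(t)=1-2\operatorname{dist}(t,2\mathbb Z)$ be the triangle wave. It has Lipschitz constant 2, and

$$\tau(t)=\sum_{n\text{ odd}}\frac{4}{\pi^2n^2}e^{i\pi nt},\qquad \tau(t)^2=\frac13+\sum_{n\ne0}\frac{2}{\pi^2n^2}e^{2\pi int}.\tag{7}$$

The coefficients in the two sums add up to $1$ and $2/3$ respectively.

Let $\Gamma\subset\mathbb R^d$ be a set of vectors with norms in $[1,Q]$ and mutual distances at least 1. We say that a function $h$ *has the gradients $\Gamma$ at scale $\rho$* if there is a random point $y$ with two properties:

- $h$ is affine on the ball $B(y,\rho)$, with a gradient that is uniformly distributed on $\Gamma$;
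- the law of a uniform point of $B(y,\rho)$, averaged over $y$, is at most $\frac32P_X$.

**Lemma 4.1.** *Let $d\ge4$, $0<\delta<1$ and $M\ge1$, and let $h$ have the gradients $\Gamma$ at scale $\rho$. There is $\lambda\le\rho^{-1}(dMQ)^{C/\delta}$ for which $F=\tau(\lambda h)$ has the following property. Let $f$ be a sum of $T_1$ branches, each with at most $N$ cells and of a type with $\prod_l(3m_l+1)\le M$. If $\|F-f\|_2\le1/4$, then*

$$T_1^{1+\delta}\ \ge\ \frac{c}{dQ^5M}\cdot\frac{|\Gamma|}{N}.$$

**Proof.** Set

$$\kappa=d(3Q)^4,\quad J=\lceil40\kappa Q\rceil,\quad A=M(J+1),\quad r=\frac{A^{-1/\delta}}{dM},\quad s=\frac{r\rho}{1+r},\quad\lambda=\frac\kappa s .$$

Let $z$ be uniform in $B(y,\rho/(1+r))$, and let $u$ be an independent uniform point of $S^{d-1}$. Given $y$, the density of $z+su$ is at most $(1+r)^d\le4/3$ times the uniform density on $B(y,\rho)$. Thus the law of $z+su$ is at most $2P_X$. Write $F_z(u)=F(z+su)$ and $f_z(u)=f(z+su)$, and let $\|\cdot\|$ be the normalized $L_2$ norm on the sphere. Then

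$$\mathbb E\|F_z-f_z\|\le\sqrt2/4.\tag{8}$$

*The network.* Let $k$ be the least integer with $A^{k/\delta}\ge40T_1$, so that $A^k\le40AT_1^\delta$. Call $z$ *good* if the closed ball $B(z,s)$ meets no face of codimension at least $k$ of any branch. Apply Lemma 3.1 given $y$, with $\theta(j)=\mathbb 1_{\{j\ge k\}}$. Since $\Phi_j(m)\le(m+1)^j$,

$$\mathbb P\{z\text{ is not good}\}\le\frac43T_1\sum_{j\ge k}\frac{(dMr)^j}{j!}\le4T_1A^{-k/\delta}\le\frac1{10}.$$

Take every branch and every pair $(P,G)$ with $\operatorname{codim}G<k$. Let $\mathcal V$ be the complex span of the spaces that Lemma 2.2 assigns to the linear forms of the corresponding terms in (6). A face of codimension $j$ is determined by $j$ of the inequalities defining its cell, so each cell has at most $M^{k-1}$ such faces. Hence

$$\dim\mathcal V\le T_1NM^{k-1}(J+1)^k\le40NA\,T_1^{1+\delta}.\tag{9}$$

The space $\mathcal V$ does not depend on $z$. Let $\Pi$ be the projection onto the harmonics of degree at most $J$. By (6), $\Pi f_z\in\mathcal V$ for every good $z$.

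*The target.* We have $F_z(u)=\tau(\lambda h(z)+\kappa\gamma\cdot u)$, with $\gamma$ uniform on $\Gamma$. By (A4) and $d\ge4$,

$$|\mathbb E_u\,e^{i\xi\cdot u}|\le(3Q)^{-d}\quad\text{whenever }|\xi|\ge\kappa.\tag{10}$$

Comparison of volumes gives $|\Gamma|\le(3Q)^d$. So for each integer $n\ne0$ the Gram matrix of the functions $e^{i\pi n\kappa\gamma\cdot u}$, $\gamma\in\Gamma$, has norm at most 2. The squared norms of their projections onto $\mathcal V$ therefore add up to at most $2\dim\mathcal V$. By the first series in (7),

$$\mathbb E\|\operatorname{proj}_{\mathcal V}F_z\|\le(2\dim\mathcal V/|\Gamma|)^{1/2}.$$

The second series and (10) give $\|F_z\|\ge0.55$. As $F_z$ is $2\kappa Q$-Lipschitz, (A4) gives $\|F_z-\Pi F_z\|\le0.05$. For good $z$ it follows that

$$\|F_z-f_z\|\ge\operatorname{dist}(\Pi F_z,\mathcal V)\ge\tfrac12-\|\operatorname{proj}_{\mathcal V}F_z\|.$$

Taking expectations and using (8), we obtain

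$$(2\dim\mathcal V/|\Gamma|)^{1/2}\ge0.45-\sqrt2/4 .$$

Thus $\dim\mathcal V\ge|\Gamma|/250$. The result follows from (9) and $A\le CdQ^5M$. □

## 5. Ball and ellipsoid approximation

Let $\mathcal S_d=\{x:|x|^2\le1+1/d\}$. Its Lebesgue measure satisfies $\mu(B)\le\mu(\mathcal S_d)\le\sqrt e\,\mu(B)$. Thus $\mathbb 1_B$ has variation at most 1 with respect to the class of ellipsoids used in [4].

**Theorem 5.1.** *Let $\mathcal S=\mathcal S_d$, $d\ge10$ and $T_2\ge d^{3/2}$. Every sum $f$ of $T_1$ branches of type $(2T_2)$, and in particular every network (1), satisfies*

$$\|\mathbb 1_B-f\|_2\ge c\,\frac d{T_2}\,(T_1T_2)^{-4/d}.$$

**Proof.** Put

$$K=\lceil12000\,(T_1T_2)^{2/d}\rceil,\qquad J=Kd,\qquad\eta=\frac d{48KT_2},$$

so that $2\eta^2\le1/d$. Choose $z$ uniformly on the sphere $|z|^2=1-2\eta^2$. Then choose $u$ and $v$ independently and uniformly on the unit sphere of $z^\perp$. The point $x=z+\eta(u+v)$ has a rotation-invariant law, and

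$$|x|^2=1+2\eta^2\,u\cdot v.$$

Let $\nu$ be the density of $u\cdot v$. It is largest at 0, and $\nu(0)\ge c\sqrt d$. The density of $|x|^2$ is at most $\nu(0)/(2\eta^2)$ and is supported in $[1-1/d,1+1/d]$. Under $P_X$, the density of $|x|^2$ on that interval is at least $d/(2e)$. Therefore

$$\|\mathbb 1_B-f\|_2^2\ge\frac{d\eta^2}{e\,\nu(0)}\,\mathbb E\|\mathcal M-\mathcal N_z\|_{HS}^2.\tag{11}$$

Here $\mathcal M$ and $\mathcal N_z$ are the integral operators with kernels $\mathbb 1_{\{u\cdot v\le0\}}$ and $f(z+\eta(u+v))$, and $HS$ denotes the Hilbert–Schmidt norm.

Let $\Pi$ now project onto the harmonics of degrees $J,\dots,2J$. The operator $\mathcal M$ acts as a scalar on each of these harmonic spaces, and each has dimension at least $\binom{J+d-3}{d-3}\ge K^{d-3}$. So the square of the operator norm of $\Pi\mathcal M$ is at most $K^{3-d}\|\Pi\mathcal M\|_{HS}^2$. Let $R(z)$ be the rank of $\Pi\mathcal N_z$. Projecting onto the orthogonal complement of its range gives

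$$\|\mathcal M-\mathcal N_z\|_{HS}^2\ge\|\Pi\mathcal M\|_{HS}^2\,\big(1-K^{3-d}R(z)\big).\tag{12}$$

By (6) and Lemma 2.2, for almost every $z$, $R(z)$ is at most the sum of $\theta(\operatorname{codim}G)$ over all branches and all pairs $(P,G)$ with $\operatorname{dist}(z,G)\le2\eta$, where

$$\theta(j)=\binom{2J+j+1}{j+1}\le(K+1)^{j+1}(1+1/K)^{2J}\le(2K)^{j+1}e^{2d}.$$

Multiply $z$ by an independent factor with density $d\,t^{d-1}$ on $[0,1]$. The resulting point is uniform in the ball of radius $|z|\ge3/4$, and it lies within $\eta$ of $z$ with conditional probability at least $\eta$. We apply Lemma 3.1 to this point with $r=4\eta$. Using $\Phi_j(6T_2)\le e^d(6T_2/d)^j$, we get

$$\eta\,\mathbb ER(z)\le2KT_1e^{3d}(1+r)^d\Big(1+\frac{12KrT_2}d\Big)^d\le2KT_1\,81^d.$$

By the choice of $K$, this gives $\mathbb ER(z)\le10K^2T_1T_2\,81^d\le K^{d-3}/2$.

Lemma A.1 gives $\|\Pi\mathcal M\|_{HS}^2\ge c\,\nu(0)^2J^{-3/2}$. Hence (11) and (12) yield $\|\mathbb 1_B-f\|_2^2\ge c\eta^2K^{-3/2}$. The error is therefore at least $c(d/T_2)K^{-7/4}$, which proves the theorem. □

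For the upper bounds we interpolate $|x|^2$ one coordinate at a time, as in [8,13], and shift the knots at random.

**Theorem 5.2.** *Let $d\ge2$ and $T_2\ge8d$, and let the infima below range over ramp networks (1).*

*(a) If $f$ has variation $V_f$ with respect to the ellipsoids $E$ with $\mu(E)\le\mu(\mathcal S)$, then*

$$\inf\|f-f_{T_1,T_2}\|_2\le\frac{V_f}{\sqrt{T_1}}+CV_f\frac{d^{5/4}\sqrt{\log T_2}}{T_2}.$$

*(b) If $\mathcal S=\mathcal S_d$, then $\inf\|\mathbb 1_B-f_{T_1,T_2}\|_2\le Cd/T_2+C^d/\sqrt{T_1}$.*

**Proof.** Let $D$ be an axis-parallel cube of side $a$, and put $\zeta=2ad/T_2$. Interpolate $x_i^2$ linearly at the knots $\zeta(\mathbb Z+U_i)$, where the $U_i$ are independent and uniform on $[0,1]$. The sum of the interpolants, less $d\zeta^2/6$, equals

$$|x|^2+\zeta^2Y,\qquad Y=\sum_{i=1}^d\big(\xi_i(1-\xi_i)-\tfrac16\big),$$

where $\xi_i$ is the fractional part of $x_i/\zeta-U_i$. For each $x$ the $\xi_i$ are independent and uniform. So the law of $Y$ does not depend on $x$, and its summands are centered and bounded by $1/6$.

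On $D$ this function is a constant plus a combination of at most $d(a/\zeta+2)$ ramps. Another $2d$ ramps impose an arbitrarily large penalty outside $D$. By bounded convergence, the indicator of each set

$$D\cap\{|x|^2+\zeta^2Y<t\}\tag{13}$$

is an $L_2(P_X)$ limit of single outer nodes with at most $T_2$ inner nodes.

(a) Take $D$ centered at the origin with $a^2=32(\log T_2)/d$, and take $t=1$. The fraction of $B$ outside $D$ is at most $2de^{-da^2/8}=2dT_2^{-4}$. Put

$$\epsilon=d^{3/2}\zeta^2=128\,d^{5/2}(\log T_2)/T_2^2 .$$

We may assume $\epsilon\le1$, since otherwise the zero network suffices. By Fubini's theorem and Hoeffding's inequality, the expected volume of the symmetric difference of $B$ and (13), divided by $\mu(B)$, is at most

$$2dT_2^{-4}+\mathbb E\big|(1-\zeta^2Y)_+^{d/2}-1\big|\le2dT_2^{-4}+\mathbb E\big(e^{d\zeta^2|Y|/2}-1\big)\le C\epsilon.$$

After an affine change of variables, each $\mathbb 1_E$ is therefore within $C\sqrt\epsilon$ of one outer node. Substitute these nodes into the approximation given by (A5).

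(b) Take $a=d^{-1/2}$ and cover $\mathcal S_d$ by at most $C^d$ grid cubes. Fix a Schwartz probability density $k$ whose Fourier transform is supported in $[-1,1]$, and let $\Psi(t)=\int_t^\infty k$. On $[-1,1]$ the characteristic function of $Y$ has modulus at least $2^{-d}$ and derivative at most $d$ in modulus. Division of Fourier transforms therefore gives a real function $\tilde k$ with $\|\tilde k\|_{L_1}\le C^d$ and

$$\Psi(t)=\mathbb E\int\tilde k(s)\,\mathbb 1_{\{t+Y<s\}}\,ds\quad\text{for all }t.$$

Thus $\Psi((|x|^2-1)/\zeta^2)$ has variation at most $C^d$ on $\mathcal S_d$ with respect to the sets (13). The density of $|x|^2$ under $P_X$ is at most $d/2$, so the distance of this function from $\mathbb 1_B$ is at most $C\sqrt d\,\zeta\le Cd/T_2$. Now apply (A5). □

In particular, let $C_1$ be a sufficiently large constant, $d^{3/2}\le T_2\le2^d$ and $C_1^d\le T_1\le C_1^{2d}$. For large $d$, the best error of ramp networks for the ball is then of exact order $d/T_2$. For polynomial $T_1$, the factor $d^{1/4}\sqrt{\log T_2}$ between Theorems 5.1 and 5.2(a) remains open.

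## 6. Lower bounds for two-layer nets

To apply Lemma 4.1 we need an inner layer with essentially as many well separated gradients as any layer of its width has cells.

**Lemma 6.1.** *Let $d\ge4$. Let $W\ge2d$ for the ReLU, and $W\ge Cd^8$ for the ramp. There are a function $h=\sum_{j=1}^W\omega_j\sigma(a_j\cdot x-b_j)$, with parameters bounded by $W^C$, and at least $\frac18p^d\binom Wd$ disjoint balls in $B$ of a common radius $\rho\ge W^{-C}$, on each of which $h$ is affine. The gradients on these balls have norms in $[1,W^C]$ and mutual distances at least 1.*

**Proof.** *Choice of the hyperplanes.* Let $\ell_j(x)=a_j\cdot x-b_j$ have independent standard normal coefficients. Let $Z$ be the set of break points of $\sigma$, namely $\{0\}$ or $\{0,1\}$. Each $d$-element set $I$ of indices, together with a choice of values in $Z$ for $\ell_i$, $i\in I$, determines a vertex $v$. There are $p^d\binom Wd$ vertices. Let $A_I$ be the matrix with rows $a_i$, $i\in I$. Call $v$ *regular* if

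$$\|A_I^{-1}\|\le100d^{3/2},\qquad|b_I|\le10\sqrt d,\qquad\operatorname{dist}(\ell_j(v),Z)\ge\frac1{200W}\quad(j\notin I).$$

Each condition fails with probability at most $1/100$. For the first, the reciprocal of the norm of each column of $A_I^{-1}$ is distributed as the absolute value of a standard normal variable. The second follows from Markov's inequality. For the third, $\ell_j(v)$ is conditionally normal with variance at least 1. So, with probability at least $0.94$, half or more of the vertices are regular. Regular vertices satisfy $|v|\le R:=1100d^2$.

Put $\alpha=C\sqrt{d\log W}$ and $k=\lfloor d/2\rfloor$. We claim that each of the following events has probability at least $0.9$. The last two are claimed and used only for the ramp.

1. All $|a_j|$ and $|b_j|$ are at most $\alpha$.
2. Each $a_j$ is at distance at least $W^{-2}$ from the span of any $k-1$ others.
3. If vertices $v,v'\in RB$, with index sets $I,I'$, satisfy $|v-v'|\ge1/(2\alpha)$, then some $j\notin I\cup I'$ has $0<\ell_j(v)<1$ and $\ell_j(v')<0$.

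The claim for event 1 is the Gaussian tail bound. For event 2 there are at most $W^k$ choices, and each fails with probability at most $W^{-2k}$.

For event 3, condition on the functions indexed by $I\cup I'$. For any other $j$, the variables $\ell_j(v)$ and $\ell_j(v')$ are centered and jointly normal. Their variances lie in $[1,4R^2]$, and their covariance determinant is at least $|v-v'|^2$. Hence

$$\ell_j(v')=\beta\,\ell_j(v)+\beta'g,\qquad|\beta|\le2R,\quad\beta'\ge\frac1{4\alpha R},$$

where $g$ is standard normal and independent of $\ell_j(v)$. The index $j$ has the required property if $0<\ell_j(v)<1/(8\alpha R^2)$ and $g<-1$. This has probability at least $c/(\alpha R^3)$. So event 3 fails with probability at most

$$(2W)^{2d}\exp\big(-c(W-2d)/(\alpha R^3)\big),$$

which is below $0.1$ for $W\ge Cd^8$.

Fix a realization in which the required events hold, half or more of the vertices are regular, and no entry of any $A_I^{-1}$ is zero.

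*Choice of the balls.* For a regular vertex $v$, let $s\in\{-1,1\}^d$ be the signs of the first row of $A_I^{-1}$, and set

$$y=v+tA_I^{-1}s,\qquad t=(40000\,d^2\alpha W)^{-1}.$$

Then $|\ell_j(y)-\ell_j(v)|\le1/(400W)$ and $\operatorname{dist}(\ell_j(y),Z)\ge t$ for all $j$. For $j\notin I$, the values $\ell_j(y)$ and $\ell_j(v)$ lie in the same component of $\mathbb R\setminus Z$. The ball $B(y,t/(2\alpha))$ lies in one cell of the arrangement. By the choice of $s$, the vertex $v$ is the unique minimizer of $x_1$ on the closure of that cell. Different regular vertices thus give different cells.

*Separation of the gradients for the ReLU.* Take all $\omega_j=1$. For two of our points,

$$(\nabla h(y)-\nabla h(y'))\cdot(y-y')=\sum_{j:\ \ell_j(y)\ell_j(y')<0}|\ell_j(y)-\ell_j(y')|\ge2t.$$

So the gradients are at least $t/(R+1)$ apart.

*Separation of the gradients for the ramp.* Here $\nabla h(y)=\sum_{j\in\Delta(y)}\omega_ja_j$, where $\Delta(y)=\{j:0<\ell_j(y)<1\}$. Suppose that $\Delta(y)=\Delta(y')$. Event 3 gives $|v-v'|<1/(2\alpha)$, so $|\ell_j(y)-\ell_j(y')|<1$ for every $j$. The two points cannot be on opposite sides of a slab $\{0<\ell_j<1\}$, and hence they lie in the same cell. The sets $\Delta(y)$ are therefore distinct.

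Choose the $\omega_j$ independently and uniformly in $\{1,\dots,W^6\}$. Suppose that $\Delta(y)$ and $\Delta(y')$ differ in $i$ indices. Select $\min(i,k)$ of these and fix all other coefficients. By event 2, different values of the selected coefficients give values of $\nabla h(y)-\nabla h(y')$ that are at least $W^{-2}$ apart. Hence

$$\mathbb P\{|\nabla h(y)-\nabla h(y')|<W^{-2}/2\}\le W^{-6\min(i,k)}.$$

For fixed $y$, the sum of these probabilities over $y'\ne y$ is at most

$$\sum_{i\ge1}W^iW^{-6i}+(2W)^dW^{-6k}\le\tfrac12.$$

So for some choice of the coefficients we can keep at least half of the points, with gradients at least $W^{-2}/2$ apart.

*Normalization.* In both cases, rescale $x$ by $R+2$ to bring the balls into $B$. Multiply $h$ by a factor at most $W^C$ to make the gradients at least 2 apart. At most one gradient has norm less than 1, and we discard its ball. □

We can now prove the main result.

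**Theorem 6.1.** *Let $d\ge4$ and $0<\delta<1$. Let $\sigma$ be the ReLU and $W\ge2d$, or let $\sigma$ be the ramp sigmoid and $W\ge Cd^8$. There are a finite union of balls $\mathcal S\subset B$ and a function $F:B\to[-1,1]$ with the following properties.*

*(a) $F$ is computed exactly by a fully connected $\sigma$-network with $W$ nodes in the first hidden layer and at most $W^{C/\delta}$ nodes in the second. Its parameters are bounded by $W^{C/\delta}$.*

*(b) For every $2d\le T_2\le W$, every network (1) with $\|F-f_{T_1,T_2}\|_2\le1/4$ satisfies*

$$T_1\ \ge\ W^{-C}\Big(\frac W{T_2}\Big)^{(1-\delta)d}.$$

*In particular, $T_1\ge W^{-C}e^{(1-\delta)\epsilon d}$ whenever $2d\le T_2\le(1-\epsilon)W$.*

**Proof.** Take $h$ from Lemma 6.1, and let $\mathcal S$ be the union of the balls. With $y$ a uniformly chosen center, $h$ has the gradients $\Gamma$ at scale $\rho\ge W^{-C}$, where $|\Gamma|\ge\frac18p^d\binom Wd$ and $Q=W^C$. Let $F=\tau(\lambda h)$ be given by Lemma 4.1 with $M=6W+1$.

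We have $|\lambda h|\le W^{C/\delta}$ on $B$. On this range $\tau$ is a linear combination of at most $W^{C/\delta}$ integer translates of $\sigma$, with bounded coefficients. This proves (a).

The break hyperplanes of an outer node of (1) form at most $T_2$ families of $p$ parallel hyperplanes. By (A3) and $T_2\ge2d$, the number of its cells is at most

$$N=\sum_{i\le d}p^i\binom{T_2}i\le(d+1)\,p^d\binom{T_2}d.$$

Since $\binom Wd\big/\binom{T_2}d\ge(W/T_2)^d$, Lemma 4.1 gives $T_1^{1+\delta}\ge W^{-C}(W/T_2)^d$. Part (b) follows because $1/(1+\delta)\ge1-\delta$. □

**Remark.** No target satisfying (a) allows an exponent larger than $d$ for all $W$. After a small perturbation, at most $d$ break hyperplanes pass through any point and they have independent normals. Each $\chi_{P,G}$ is then, up to sign, the indicator of an intersection of at most $d$ half-spaces. By the proof of Lemma 3.1, each outer node of the target has at most $\Phi_d(3pW)$ terms in (6). With a penalty for leaving each half-space, every term is a limit of outer nodes with $d+1$ inner nodes. So for $T_2=2d$, any accuracy is reached with $T_1\le W^{C/\delta}(CW/T_2)^d$.

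## 7. Other approximation results

The set $\mathcal S$ in Theorem 6.1 is adapted to the target. If the widths are allowed to differ by a factor greater than $e$, we can use the cube, an explicit target and any depth.

Fix integers $L\ge1$ and $w\ge2$, and let $n=w^L$. Let $q$ be the continuous function on $[0,1]$ with $q(0)=0$ and slope $j$ on $[(j-1)/n,j/n]$. Put $h(x)=\sum_iq(x_i)$. Its sublevel sets are polyhedral approximations to balls, intersected with the cube. By a *subnetwork of width $m$* we mean a ReLU network with $L$ hidden layers of width at most $m$, followed by one outer node.

**Theorem 7.1.** *Let $\mathcal S=[0,1]^d$, $d\ge4$ and $0<\delta<1$. For a suitable $\lambda$, the function $F=\tau(\lambda h)$ is computed by a ReLU network with $L$ hidden layers of width $dw+1$, followed by one of width $T^*\le(dw)^{CL/\delta}$. Moreover:*

*(a) If $d\le m\le dw/e$, and a linear combination of $T_1$ subnetworks of width $m$ is within $1/4$ of $F$, then*

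$$T_1\ge(dw)^{-CL}\Big(\frac{dw}{em}\Big)^{(1-\delta)dL}.$$

*(b) If $w'$ divides $w$, then $F$ is a limit of linear combinations of $T^*(w/w')^{dL}$ subnetworks of width $d(w'+2)$.*

**Proof.** We use Yarotsky's construction [18] in base $w$. Let $\varphi:[0,1]\to[0,1]$ be the sawtooth with $w$ monotone pieces and $\varphi(0)=0$. Let $I_l$ be the piecewise linear interpolant of $t(1-t)$ with mesh $w^{-l}$. Since $t(1-t)-I_1(t)=w^{-2}\varphi(t)(1-\varphi(t))$, we have

$$I_L=\sum_{l=0}^{L-1}w^{-2l}\,I_1\circ\varphi^{\circ l},\qquad q(t)=\frac{n+1}2\,t-\frac n2\,I_L(t).$$

Both $\varphi$ and $I_1$ are combinations of $(t-j/w)_+$, $0\le j<w$. So $h$ needs $dw$ nodes in each layer, and one more to carry the partial sum.

Let $\rho=1/(6nd)$. Take $y$ uniform among the points of the cube whose coordinates are all at distance at least $\rho$ from $n^{-1}\mathbb Z$. Its density is at most $(1-1/(3d))^{-d}\le3/2$. Hence $h$ has the gradients $\{1,\dots,n\}^d$ at scale $\rho$, with $Q=n\sqrt d$. Choose $\lambda$ by Lemma 4.1 with $M=(4dw)^L$. The bound on $T^*$ follows as in Theorem 6.1.

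A subnetwork of width $m$ is a branch of type $(m,\dots,m)$ with at most $\Phi_d(m)^L\le(em/d)^{dL}$ cells. Part (a) now follows from Lemma 4.1.

For (b), divide the cube into $(w/w')^{dL}$ equal subcubes. On each of them, $h$ is an affine function plus a rescaled copy of the function built from $w'$. Add $2d$ first-layer nodes whose sum vanishes exactly on the subcube, and carry this sum through the later layers with one node. Subtract a large multiple of it from the argument of each of the $T^*$ outer nodes. In the limit these nodes vanish off the subcube and are unchanged on it. Summing over the subcubes gives $F$. □

We do not know whether the factor $e$ in (a) can be replaced by $1+\epsilon$ for some other target on the cube.

## Appendix

We use the following standard results.

**(A1)** Let $K_1,\dots,K_m$ be compact convex sets whose union is nonempty and convex. Then $\sum(-1)^{|I|-1}=1$, where the sum is over the nonempty $I$ with $\bigcap_{i\in I}K_i\ne\emptyset$. This is the additivity of the Euler characteristic [14].

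**(A2)** Let $K\subset aB$ be compact and convex, and let $\Lambda_j$ be a motion-invariant random $j$-flat meeting $aB$. The Steiner and Crofton formulas [14] give

$$\frac{\mu(K+rB)}{\mu(B)}=\sum_{j=0}^d\binom dj r^ja^{d-j}\,\mathbb P\{\Lambda_j\cap K\ne\emptyset\}.$$

**(A3)** A hyperplane arrangement has at most as many regions as it has subsets with linearly independent normals, the empty set included [19]. In particular, $m$ hyperplanes in $\mathbb R^j$ form at most $\Phi_j(m)$ regions. For $m\ge d$, the binomial theorem gives $\Phi_j(m)\le e^d(m/d)^j$.

**(A4)** The spherical harmonics of degree $j$ on $S^{n-1}$ form a space of dimension at least $\binom{j+n-2}{n-2}$, with Laplace eigenvalue $j(j+n-2)$ [6]. Hence an $a$-Lipschitz function is within $a/J$ in $L_2$ of its projection onto degrees at most $J$.

By the Funk–Hecke formula, an operator with kernel $g(u\cdot v)$ acts as a scalar on each harmonic space. Its squared Hilbert–Schmidt norm on the $j$th space is the square of the $j$th coefficient of $g$ in the orthonormal polynomials for the law of $u\cdot v$.

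For $n\ge4$, the bound $|J_{n/2-1}|\le1$ on the Bessel function gives

$$|\mathbb E\,e^{i\xi\cdot u}|=\Gamma(n/2)\,(2/|\xi|)^{n/2-1}\,|J_{n/2-1}(|\xi|)|\le(n/|\xi|)^{n/2-1}.$$

**(A5)** The variation of $f$ with respect to a class of sets is the least $V$ such that $f$ lies in $V$ times the $L_2(P_X)$-closed convex hull of their signed indicators. The distance from such an $f$ to the linear combinations of $T$ of these indicators is at most $V/\sqrt T$. This is the sampling lemma of Maurey, Jones and Barron [3,5].

The last lemma supplies the estimate used in Theorem 5.1.

**Lemma A.1.** *Let $n\ge3$, let $\nu(t)\propto(1-t^2)^{(n-3)/2}$ be a probability density on $[-1,1]$, and let $\alpha_j$ be the coefficients of $\mathbb 1_{\{t\le0\}}$ in its orthonormal polynomials $P_j$. For $J\ge n$,*

$$\sum_{j=J}^{2J}\alpha_j^2\ge c\,\nu(0)^2J^{-3/2}.$$

**Proof.** We use the classical properties of Gegenbauer polynomials [15]. With $\lambda_j=j(j+n-2)$,

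$$((1-t^2)\nu P_j')'=-\lambda_j\nu P_j,\qquad P_j'=\sqrt{\lambda_j}\,Q_{j-1},$$

where the $Q_i$ are orthonormal for the weight $(1-t^2)\nu$. Integration over $[-1,0]$ gives $\alpha_j^2=\nu(0)^2Q_{j-1}(0)^2/\lambda_j$.

The three-term recurrence gives $Q_{2i}(0)^2=(\beta_{2i-1}/\beta_{2i})\,Q_{2i-2}(0)^2$, where

$$\beta_i=\frac{i(i+n-1)}{(2i+n)(2i+n-2)}.$$

Since $\beta_i/i$ is decreasing and $Q_0^2\ge1$,

$$Q_{2i}(0)^2\ge\prod_{l=1}^i\frac{2l-1}{2l}\ge\frac1{2\sqrt i}.$$

Thus $\alpha_j^2\ge c\,\nu(0)^2j^{-5/2}$ for odd $j\ge n$. Summing over the odd $j$ in $[J,2J]$ completes the proof. □
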